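\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\id}{\mathrm{Id}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Argmin}{\mathop{\rm Argmin}}

\title{\bf Convex Envelope Functions: Existence and Limitations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An envelope function replaces a nonsmooth convex problem by a smooth one with the same solutions, and costs about as much to evaluate as a step of a splitting method. The general convexity guarantees for the forward-backward, Douglas-Rachford, and generalized alternating projections envelopes require that one of two operators is affine and monotone.

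We show that smooth convex envelopes exist without any such requirement. Given any number of reflected proximal operators and a ball that contains one of their cycles, we construct a convex function with a 1-Lipschitz gradient whose minimizers are exactly the cycles in the ball. Its value and gradient are computed exactly from five proximal evaluations per operator. This covers Douglas-Rachford splitting and ADMM with two nonsmooth terms, and cyclic projections onto any number of possibly disjoint sets. The construction uses stepsizes that depend on the point and have an unbounded range. We prove that this is unavoidable: if the stepsizes lie in a compact subset of $(0,\infty)$, then no bounded number of evaluations yields a convex envelope, even a nonsmooth one in the plane.
\end{abstract}

\section{Introduction}

The Moreau envelope \cite{Moreau} of a closed convex function has four useful properties. It is convex, it has a Lipschitz continuous gradient, it has the same minimizers as the function, and it is computed from a fixed number of proximal evaluations. We ask whether a function with all four properties exists for the problems that splitting methods solve.

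The forward-backward envelope \cite{PB,STP} and the Douglas-Rachford envelope \cite{PSB} give a positive answer when one term is quadratic and the stepsize is small. Giselsson and F\"alt \cite{GF} identified the structure behind these results. If $S_1=P(\cdot)+q$ and $S_2=\nabla f_2$ are nonexpansive and $P$ is self-adjoint and nonsingular, then the fixed-points of $S_2S_1$ are the stationary points of
\begin{align}
F(x)=\tfrac12\langle Px,x\rangle-f_2(S_1x).
\label{eq:GF}
\end{align}
This function is smooth, and it is convex when $P$ is positive definite. It also provides an envelope for generalized alternating projections (GAP) between a convex set and an affine set. They left the properties of the envelope for nonaffine $S_1$ to future work. Envelopes have since been used for nonconvex problems \cite{TP}, for three operator splitting \cite{LY}, and for online selection of the metric \cite{ZGU}. These works assume a smooth term, and their envelopes are in general nonconvex.

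Other constructions give up one of the four properties. The duality gap, and more generally the self-dual functionals in \cite{Ghoussoub}, are convex and exact, but they are nonsmooth and may be infinite. Smoothing \cite{NesterovSmooth,Goebel} preserves convexity but moves the minimizers. Centering the smoothing at the current point \cite{Fukushima,Fercoq} restores exactness but loses convexity. For cone programs, squared distances to the primal and dual constraints have all four properties \cite{LLM}. For general problems, the corresponding projections onto epigraphs or level sets require solving a nonlinear equation in the stepsize, and so are not given by a fixed number of proximal evaluations. For three or more sets there is also a negative result: the cycles of periodic projections do not minimize any function that is chosen independently of the sets \cite{BCC}.

We show that the answer depends on which stepsizes may be used. Our envelope starts from smoothed duality gaps at infinitely many scales. We combine them by a smooth maximum in which at most two scales matter at each point, and we locate these scales from the fixed-point residual. Smoothed gaps are standard, as noted above. The idea of a smooth maximum that locally depends on finitely many arguments comes from Kuiper's smooth norm on $c_0$, see \cite{BF}.

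The paper makes four contributions: i) a smooth convex envelope that needs five proximal evaluations and no assumption beyond a bound on the norm of one solution (Theorem~\ref{thm:main}), ii) a growth estimate whose exponent approaches the best possible one as the number of evaluations is increased (Theorem~\ref{thm:growth}), iii) a smooth convex variational principle for the cycles of any number of relaxed projections (Corollary~\ref{cor:GAP}), iv) a proof that convex envelopes of bounded cost do not exist if the range of stepsizes is bounded (Theorem~\ref{thm:impossible}).

\section{Preliminaries}

\subsection{Notation}

The space $\reals^n$ has the Euclidean inner product and norm. We write $t_+=\max\{t,0\}$. The indicator function of a set $C$, the projection onto it, and the distance to it are $\iota_C$, $\Pi_C$, and $\dist(\cdot,C)$. The conjugate and subdifferential of $\varphi$ are $\varphi^*$ and $\partial\varphi$. A function is \emph{$L$-smooth} if it has an $L$-Lipschitz continuous gradient.

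\subsection{Background}

The following facts can be found in \cite{BC,NesterovBook}. Let $\varphi$ be proper closed and convex and let $\gamma>0$. The function
\[
w\mapsto\min_p\{\gamma\varphi(p)+\tfrac12\|p-w\|^2\}
\]
is convex and 1-smooth. The minimizer $p=\prox_{\gamma\varphi}(w)$ is characterized by $w-p\in\gamma\partial\varphi(p)$, and $w-p$ is the gradient at $w$. A mapping is a proximal operator if and only if it is the gradient of a convex 1-smooth function \cite{Moreau}. A convex function $E:\reals^n\to\reals$ is $L$-smooth if and only if $\tfrac L2\|\cdot\|^2-E$ is convex. If $E$ is $L$-smooth and nonnegative, then
\begin{align}
\|\nabla E(z)\|^2\leq 2LE(z).
\label{eq:selfbound}
\end{align}

We measure the cost of an envelope as follows.

\begin{definition}[Calls and procedures]
A \emph{call} to $\varphi$ takes a stepsize $\gamma>0$ and a point $w$, and returns $p=\prox_{\gamma\varphi}(w)$ and $\varphi(p)$. A \emph{procedure} takes a point $z$, makes finitely many calls, and returns an output. Each call and the output may be arbitrary deterministic functions of $z$ and the preceding answers.
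\end{definition}

For example, if $S_2=2\prox_\varphi-\id$, then \eqref{eq:GF} is evaluated with one call of stepsize one. A call to $\varphi^*$ with stepsize $\lambda$ costs one call to $\varphi$ with stepsize $1/\lambda$. Indeed, if $x=\prox_{\varphi/\lambda}(v/\lambda)$, then
\begin{align}
q:=\prox_{\lambda\varphi^*}(v)=v-\lambda x,\qquad \varphi^*(q)=\langle q,x\rangle-\varphi(x).
\label{eq:conjcall}
\end{align}

\section{Envelope Functions}

We work in the following setting. Section~\ref{sec:special} shows that it contains every finite composition of nonexpansive gradient mappings.

\begin{assumption}
\label{ass:main}
The function $\varphi:\reals^n\to\reals\cup\{\infty\}$ is proper closed and convex, the linear operator $P:\reals^n\to\reals^n$ is orthogonal, and $B=\{z:\|z\|\leq R\}$ with $R>0$.
\end{assumption}

The operator $P$ need not be self-adjoint. With each $z\in\reals^n$ we associate
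\[
u=\tfrac12(z+Pz),\qquad v=\tfrac12(z-Pz).
\]
Then $u+v=z$, $\langle u,v\rangle=0$, and $\|u\|^2+\|v\|^2=\|z\|^2$. The solution set and the residual are
\[
Z=\{z: 2\prox_\varphi(z)-z=Pz\}=\{z:v\in\partial\varphi(u)\},\qquad r(z)=\|\prox_\varphi(z)-u\|.
\]
Thus $z\in Z$ if and only if $r(z)=0$.

The envelope is built in three steps. First, for $\lambda\in(0,\tfrac14]$, define the smoothed gap
\begin{align}
G_\lambda(z)=\min_{p,q}\left\{\lambda\varphi(p)+\lambda\varphi^*(q)+\tfrac12\|p-u\|^2+\tfrac12\|q-v\|^2\right\}+\lambda^2\|z\|^2.
\label{eq:gap}
\end{align}
It is nonnegative by Lemma~\ref{lem:gap} below. Second, fix an integer $\nu\geq0$, let $M=2^\nu$ and $\theta=2^{1/M}$, and define the scales
\[
\lambda_1=\tfrac14,\qquad \lambda_{j+1}=\lambda_j^\theta/128
\]
and the pieces
\[
E_0(z)=\tfrac1{32}(\|z\|-R)_+^2,\qquad
E_j(z)=32^{-j}\Big(\sqrt{G_{\lambda_j}(z)}-2\lambda_jR\Big)_+^2\quad(j\geq1).
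\]
Third, define the envelope function
\begin{align}
\Phi(z)=\inf_{t>0}\Big\{t+\frac1t\sum_{j\geq0}(E_j(z)-t)_+^2\Big\}.
\label{eq:env}
\end{align}

\subsection{Basic Properties of the Envelope Function}

The choice $\nu=0$ in the next theorem gives the envelope with five calls.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass:main}, the function $\Phi$ in \eqref{eq:env} has these properties:
\begin{enumerate}[(i)]
\item $\Phi$ is convex and 1-smooth on $\reals^n$.
\item $\Phi\geq0$, and $\Phi(z)=0$ if and only if $z\in Z\cap B$. In particular, $\Argmin\Phi=Z\cap B$ whenever this set is nonempty.
\item For every $z$, both $\Phi(z)$ and $\nabla\Phi(z)$ are computed exactly from a total of at most $5+2\nu$ calls.
\end{enumerate}
\end{theorem}

The proof rests on comparisons of the smoothed gaps with the residual and with each other. We omit the argument $z$ when it is fixed.

\begin{lemma}
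\label{lem:gap}
Let $0<\lambda'\leq\lambda\leq\tfrac14$, let $(p,q)$ be the minimizer in \eqref{eq:gap}, and let $d=(\|p-u\|^2+\|q-v\|^2)^{1/2}$.
\begin{enumerate}[(i)]
\item $G_\lambda$ is convex and $\tfrac98$-smooth. Its value and gradient are computed from two calls.
\item $\tfrac\lambda2r^2\leq G_\lambda\leq(r+\lambda\|z\|)^2$.
\item $\varphi(p)+\varphi^*(q)\leq G_\lambda/\lambda$, $\ d^2\leq8G_\lambda$, and $G_{\lambda'}\leq4G_\lambda$.
\item If $\|z\|\leq\tfrac32R$ and $G_\lambda>4\lambda^2R^2$, then $G_{\lambda'}>\max\{4\lambda'^2,\lambda\lambda'\}R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i): The map $z\mapsto(u,v)$ is a linear isometry, so $G_\lambda$ is convex and $(1+2\lambda^2)$-smooth. We have $p=\prox_{\lambda\varphi}(u)$, $q=\prox_{\lambda\varphi^*}(v)$, and
\[
\nabla G_\lambda(z)=\tfrac12(\id+P^*)(u-p)+\tfrac12(\id-P^*)(v-q)+2\lambda^2z.
\]
Now use \eqref{eq:conjcall}.

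Claim (ii): Let $p_0=\prox_\varphi(z)=u+e$ and $q_0=z-p_0=v-e$, so that $\|e\|=r$ and $q_0\in\partial\varphi(p_0)$. Then
\[
\varphi(p_0)+\varphi^*(q_0)=\langle p_0,q_0\rangle=\langle e,v-u\rangle-r^2\leq r\|z\|.
\]
Inserting $(p_0,q_0)$ in \eqref{eq:gap} gives the upper bound. For the lower bound, the subgradient inequalities give
\[
\varphi(p')+\varphi^*(q')\geq\langle p',q_0\rangle+\langle p_0,q'\rangle-\langle p_0,q_0\rangle
\]
for all $p',q'$. The right-hand side equals $r^2$ at $(p',q')=(u,v)$. Using this affine minorant in \eqref{eq:gap}, and then $\|p_0\|^2+\|q_0\|^2\leq2\|z\|^2+4r^2$, we get
\[
G_\lambda\geq\lambda r^2-\tfrac{\lambda^2}2(\|p_0\|^2+\|q_0\|^2)+\lambda^2\|z\|^2\geq\lambda(1-2\lambda)r^2\geq\tfrac\lambda2r^2.
\]

Claim (iii): The first inequality is immediate from \eqref{eq:gap}. The Fenchel-Young inequality and $\langle u,v\rangle=0$ give $\varphi(p)+\varphi^*(q)\geq\langle p,q\rangle\geq-d\|z\|-\tfrac12d^2$. Hence
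\[
G_\lambda\geq\tfrac{1-\lambda}2d^2-\lambda d\|z\|+\lambda^2\|z\|^2\geq(\tfrac38-\tfrac14)d^2=\tfrac18d^2.
\]
With $\tau=\lambda'/\lambda$, inserting $(p,q)$ in the definition of $G_{\lambda'}$ gives $G_{\lambda'}\leq\tau G_\lambda+\tfrac{1-\tau}2d^2\leq4G_\lambda$.

Claim (iv): By \eqref{eq:gap}, the quantity $(G_\lambda-\lambda^2\|z\|^2)/\lambda$ is nonincreasing in $\lambda$. Therefore
\[
G_{\lambda'}>\lambda\lambda'(4R^2-\|z\|^2)+\lambda'^2\|z\|^2.
\]
Both bounds follow since $4R^2-\|z\|^2\geq R^2$ and $\lambda\geq\lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Claim (i): The piece $E_0$ is convex and $\tfrac1{16}$-smooth. By Lemma~\ref{lem:gap} and Lemma~\ref{lem:threshold} in Appendix~\ref{app:lemmas}, each $E_j$ with $j\geq1$ is convex and $(\tfrac98\,32^{-j})$-smooth. These constants sum to $\tfrac1{16}+\tfrac9{248}<\tfrac17$. Also $E_j\leq32^{-j}(r+\|z\|)^2$, so $E_j\to0$ uniformly on bounded sets. Lemma~\ref{lem:max} now gives the claim, together with
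\begin{align}
\tfrac12\max_jE_j\leq\Phi\leq\max_jE_j.
\label{eq:sandwich}
\end{align}

Claim (ii): By \eqref{eq:sandwich}, $\Phi(z)=0$ if and only if $z\in B$ and $G_{\lambda_j}\leq4\lambda_j^2R^2$ for all $j\geq1$. By Lemma~\ref{lem:gap}(ii), these inequalities imply $r^2\leq8\lambda_jR^2$ for all $j$, so $r=0$. The same lemma shows that they hold if $r=0$ and $z\in B$.

Claim (iii): By Lemma~\ref{lem:max}, it suffices to evaluate a set of pieces that includes all those exceeding $\tfrac12\max_jE_j(z)$. The piece $E_0$ needs no calls. Say that $j\geq1$ is \emph{dominant} if $G_{\lambda_j}\geq16\lambda_j^2R^2$. For such $j$, Lemma~\ref{lem:gap}(iii) gives
\begin{align}
E_j\geq\tfrac14\,32^{-j}G_{\lambda_j},\qquad E_l\leq4\cdot32^{-j-1}G_{\lambda_j}\leq\tfrac12E_j\quad\text{for all }l>j.
\label{eq:dominant}
\end{align}

Suppose first that $\|z\|>\tfrac32R$. If the index 1 is not dominant, then $G_{\lambda_1}<R^2$, and $E_l\leq4R^2/32^2\leq\tfrac12E_0$ for all $l\geq2$. If it is dominant, then \eqref{eq:dominant} applies. In both cases only $E_0$ and $E_1$ are needed.

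Suppose next that $\|z\|\leq\tfrac32R$. Compute $r$ with one call. By Lemma~\ref{lem:gap}(ii), $E_l=0$ for every $l\geq1$ with $\lambda_l\geq2r/R$. If $r=0$, we are done. Otherwise, let $i$ be the first index with $\lambda_i<2r/R$. Since $\theta^M=2$,
\[
\lambda_{i+M}\leq\lambda_i^2/128<r^2/(32R^2),
\]
so $i+M$ is dominant by Lemma~\ref{lem:gap}(ii).

Let $j$ be the first index in $\{i,\ldots,i+M-2\}$ with $E_j>0$, and let $j=i+M-1$ if there is none. By Lemma~\ref{lem:gap}(iv), if $l\geq1$ and $E_l>0$, then all later pieces are positive and $l+1$ is dominant. So bisection finds $j$ among its $M$ possible values with $\nu$ tests of two calls each. The index $j+1$ is dominant, and $E_l=0$ for $1\leq l<j$. Hence only $E_0$, $E_j$, and $E_{j+1}$ are needed, which takes four more calls.
\end{proof}

\subsection{Finer Properties of the Envelope Function}

We next show that a small envelope value implies an accurate solution, uniformly over all problems. Let $\varepsilon(z)$ be the infimum of all $\varepsilon>0$ for which there are $p,q$ with
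\[
\|p-u\|^2+\|q-v\|^2\leq\varepsilon^2R^2,\qquad\varphi(p)+\varphi^*(q)\leq\varepsilon R^2.
\]
If $P$ is the reflection in a subspace $V$, these conditions bound the primal infeasibility, the dual infeasibility, and the duality gap for the minimization of $\varphi$ over $V$.

\begin{theorem}
\label{thm:growth}
Suppose that Assumption~\ref{ass:main} holds and that $s>2+2^{-\nu}$. There is a constant $c>0$, depending only on $s$ and $\nu$, such that
\[
\Phi(z)\geq cR^2\min\{\varepsilon(z),1\}^s\qquad\text{for all }z\in\reals^n.
\]
\end{theorem}

\begin{proof}
If $\|z\|>\tfrac32R$, then $\Phi\geq\tfrac12E_0\geq R^2/256$. So assume that $\|z\|\leq\tfrac32R$ and that $\epsilon:=\min\{\varepsilon(z),1\}>0$, and let $\lambda=\epsilon/6$. We have $G_\lambda>4\lambda^2R^2$, since otherwise Lemma~\ref{lem:gap}(iii) would give $\varepsilon(z)\leq\sqrt{32}\lambda<\epsilon$.

Let $j$ be the first index with $\lambda_j\leq\lambda/16$, and note that $j\geq2$. By Lemma~\ref{lem:gap}(iv), $G_{\lambda_j}>\lambda\lambda_jR^2$, so $j$ is dominant. Then \eqref{eq:sandwich} and \eqref{eq:dominant} give
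\[
\Phi(z)\geq\tfrac18\,32^{-j}\lambda\lambda_jR^2.
\]
From $\epsilon/96<\lambda_{j-1}\leq4^{-\theta^{j-2}}$ and $32=\theta^{5M}$, we obtain
\[
\lambda_j>(\epsilon/96)^\theta/128,\qquad32^{j-2}\leq\big(\log_4(96/\epsilon)\big)^{5M}.
\]
Thus $\Phi(z)$ is at least a constant times $R^2\epsilon^{1+\theta}(\log_4(96/\epsilon))^{-5M}$. The claim follows since $1+\theta\leq2+2^{-\nu}<s$.
\end{proof}

No smooth envelope satisfies such a bound with $s<2$. To see this, take $\varphi=\iota_{\{0\}}$ and $P=\id$, for which $Z=\{0\}$ and $\varepsilon(z)=\|z\|/R$. So every two additional calls halve the distance between our exponent and this limit.

\subsection{Relation to Gradient Methods}

Every method for smooth convex minimization applies to $\Phi$ with its usual guarantees. Suppose that $Z\cap B\neq\emptyset$. The accelerated gradient method started at the origin gives $\Phi(z^k)\leq2R^2/(k+1)^2$ \cite{BT}. By Theorem~\ref{thm:growth},
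\[
\varepsilon(z^k)=O(k^{-2/s}),
\]
with a constant that is independent of the problem and the dimension. As $\nu$ grows, this approaches the order $1/k$ that primal-dual splitting achieves for averaged iterates \cite{CP}.

The gradient step $\id-\nabla\Phi$ is the gradient of the convex 1-smooth function $\tfrac12\|\cdot\|^2-\Phi$. It is therefore a proximal operator with fixed-point set $Z\cap B$. The Douglas-Rachford operator is in general not a proximal operator \cite{BSW}.

\section{Special Cases}
\label{sec:special}

\subsection{Compositions of Gradient Mappings}

Let $S_1,\ldots,S_m$ be nonexpansive gradient mappings on $\reals^d$. Each $\tfrac12(\id+S_i)$ is the gradient of a convex 1-smooth function, so $S_i=2\prox_{g_i}-\id$ for some proper closed and convex $g_i$. A \emph{cycle} is a tuple $z=(z_1,\ldots,z_m)$ with $S_iz_i=z_{i+1}$ for all $i$, where $z_{m+1}=z_1$. The first components of the cycles are the fixed-points of $S_m\cdots S_1$.

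\begin{corollary}
\label{cor:cycles}
Suppose that there is a cycle of norm at most $R$. Then the cycles of norm at most $R$ are the minimizers of a convex 1-smooth function on $(\reals^d)^m$, whose value and gradient are computed from at most five calls to each $g_i$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\nu=0$, $\varphi(z)=\sum_ig_i(z_i)$, and $Pz=(z_2,\ldots,z_m,z_1)$.
\end{proof}

For $m=2$, these are the operators considered in \cite{GF}, without the assumption that $S_1$ is affine or monotone.

\subsection{Douglas-Rachford Splitting and ADMM}

Consider the minimization of $f(x)+g(Lx)$, where $f$ and $g$ are proper closed and convex and $L$ is linear. Let $\varphi(x,w)=f(x)+g(w)$, and let $P$ be the reflection in the graph of $L$. Every $z$ is uniquely of the form $z=u+v$ with
\[
u=(x,Lx),\qquad v=(-L^*y,y).
\]
The condition $z\in Z$ becomes the optimality condition
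\[
-L^*y\in\partial f(x),\qquad y\in\partial g(Lx).
\]
As a function of $(x,y)$, the envelope is convex and $(1+\|L\|^2)$-smooth. For $\nu=0$, its evaluation takes five calls to each of $f$ and $g$, and multiplications by $L$ and $L^*$. No linear system is solved, and neither function needs to be smooth.

\subsection{Generalized Alternating Projections}

\begin{corollary}
\label{cor:GAP}
Let $C_1,\ldots,C_m$ be nonempty closed and convex, and let $S_i=(1-\alpha_i)\id+\alpha_i\Pi_{C_i}$ with $\alpha_i\in(0,2]$. Suppose that there is a cycle of norm at most $R$. Then the cycles of norm at most $R$ are the minimizers of a convex 1-smooth function whose value and gradient are computed from at most five projections onto each set.
\end{corollary}

\begin{proof}
Use Corollary~\ref{cor:cycles} with $g_i=\tfrac{\alpha_i}{2(2-\alpha_i)}\dist^2(\cdot,C_i)$, or $g_i=\iota_{C_i}$ if $\alpha_i=2$. For every $\gamma$, the point $p=\prox_{\gamma g_i}(w)$ is an explicit convex combination of $w$ and $\Pi_{C_i}w$, and $\Pi_{C_i}p=\Pi_{C_i}w$. So a call costs one projection.
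\end{proof}

The sets need not intersect. If all $\alpha_i=1$ and all sets lie in the ball of radius $R/\sqrt m$ about the origin, then cycles exist by Brouwer's theorem, and all of them are minimizers. This is consistent with \cite{BCC}, where the function may not depend on the sets. A dependence through $5m$ projections is enough to obtain a variational principle that is convex, smooth, and unconstrained.

\section{Envelopes with Bounded Stepsizes}

The envelope \eqref{eq:env} uses the stepsizes $1$, $\lambda_j$, and $1/\lambda_j$, while \eqref{eq:GF} uses a single stepsize. We now show that an unbounded range is necessary. In this section and in Appendix~\ref{app:impossible},
\[
n=2,\qquad P=\mathrm{diag}(1,-1),\qquad R=1.
\]
This is Douglas-Rachford splitting for the minimization of $\varphi$ over a line.

\begin{theorem}
\label{thm:impossible}
Let $K\geq1$ be an integer and let $\Gamma\geq1$. Consider any procedure that makes at most $K$ calls, all with stepsizes in $[1/\Gamma,\Gamma]$, and outputs a real number $\Phi_\varphi(z)$. Then there is a proper closed and convex $\varphi$ with $Z\cap B\neq\emptyset$ such that $\Phi_\varphi$ is not convex or $\Argmin\Phi_\varphi\neq Z\cap B$.
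\end{theorem}

The proof is in Appendix~\ref{app:impossible}. It assumes no smoothness of $\Phi_\varphi$, no normalization of its minimum, and no regularity of the procedure. The operators $S_1=P$ and $S_2=2\prox_\varphi-\id$ satisfy the standing assumptions in \cite{GF}. So the sign condition on $P$ that makes \eqref{eq:GF} convex cannot be dropped, even if \eqref{eq:GF} is replaced by any other function computed from boundedly many values and gradients of $f_2$.

The obstruction is a set of four points that every convex envelope would have to rank cyclically, like a cycle of revealed preferences \cite{Houthakker}. To describe it, we now let $u$ and $v$ denote the two scalar coordinates of $z$. A \emph{jet} is a tuple $\xi=(u,v,a,b,\ell)\in\reals^5$. It is a \emph{jet of $\varphi$} if
\[
(a,v)\in\partial\varphi(u,b),\qquad\varphi(u,b)=\ell+vb.
\]
We have $(u,v)\in Z$ if and only if $(u,v,0,0,\ell)$ is a jet of $\varphi$ for some $\ell$. A jet of $\varphi$ supplies the answer $(u,b)$, $\ell+vb$ to the call $(\gamma,w)$ if
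\begin{align}
u+\gamma a=\hat u,\qquad v+b/\gamma=\hat v,\qquad\text{where }(\hat u,\hat v)=(w_1,w_2/\gamma).
\label{eq:answer}
\end{align}
The subgradient inequality between two jets of $\varphi$ reads
\[
\Delta(\xi,\xi'):=\ell'-\ell+a(u-u')+b'(v'-v)\geq0.
\]
We call a family of jets \emph{compatible} if this holds for all ordered pairs. Every nonempty compatible family consists of jets of one proper closed and convex function, namely the supremum of the corresponding affine minorants. This is the usual convex interpolation argument, see, e.g., \cite{THG}.

Let $c_1=(3,1)$, $A_1=(1,3)$, and $s_1=(5,0)$. Define $c_i$, $A_i$, and $s_i$ for $i$ modulo 4 by successive quarter turns $(x,y)\mapsto(-y,x)$. Given $o\in\reals^2$ and $D,\eta>0$, let
\[
z_i=o+Dc_i,\qquad z_i^\star=o+Ds_i,\qquad\xi_i^\star=\big(z_i^\star,0,0,(-1)^{i+1}\tfrac52\eta D\big).
\]
Let $\mathcal A_i$ be the family of all jets with
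\[
(u,v)=z_i+D(x,y),\qquad|x|,|y|\leq\tfrac1{12},\qquad(a,b)=\eta A_i,\qquad\ell=D(ax-by).
\]

\begin{lemma}
\label{lem:cycle}
Each family $\mathcal C_i=\mathcal A_i\cup\mathcal A_{i+1}\cup\{\xi_i^\star\}$ is compatible. If it consists of jets of $\varphi$, then $z_i^\star\in Z$, and every convex $\Psi:\reals^2\to\reals$ with $z_i^\star\in\Argmin\Psi\subseteq Z$ satisfies $\Psi(z_i)<\Psi(z_{i+1})$.
\end{lemma}

\begin{proof}
The value of $\Delta$ is independent of $o$ and proportional to $\eta D$. The map $(u,v,a,b,\ell)\mapsto(-v,u,-b,a,-\ell)$ interchanges the two arguments of $\Delta$, and for $o=0$ it takes $\mathcal C_i$ to $\mathcal C_{i+1}$. So it suffices to check compatibility for $o=0$, $D=\eta=1$, and $i=1$. For
\[
\xi_1=(3,1,1,3,0),\qquad\xi_2=(-1,3,-3,1,0),\qquad\xi^\star=(5,0,0,0,\tfrac52),
\]
we compute
\[
\Delta(\xi_1,\xi_2)=\Delta(\xi_2,\xi_1)=6,\quad\Delta(\xi_2,\xi^\star)=\tfrac{41}2,\quad
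\Delta(\xi_1,\xi^\star)=\Delta(\xi^\star,\xi_1)=\Delta(\xi^\star,\xi_2)=\tfrac12.
\]
Offsets $(x,y)$ and $(x',y')$ change $\Delta(\xi,\xi')$ by $(a'-a)x'+(b-b')y$. This is zero within one family $\mathcal A_i$, and otherwise at most $\tfrac6{12}$ in absolute value. Compatibility follows.

The jet $\xi_i^\star$ shows that $z_i^\star\in Z$. If $z_i$ were in $Z$, the identity
\[
\Delta(\xi,\xi')+\Delta(\xi',\xi)=(a-a')(u-u')+(b-b')(v-v')
\]
would give a negative value for a jet $(z_i,0,0,\ell)$ of $\varphi$ and the jet in $\mathcal A_i$ at $z_i-DA_i/36$. Hence $z_i\notin Z$ and $\Psi(z_i)>\Psi(z_i^\star)$. Since $z_i=\tfrac23z_i^\star+\tfrac13z_{i+1}$, convexity gives $\Psi(z_{i+1})>\Psi(z_i)$.
\end{proof}

The lemma also explains why \eqref{eq:env} refers to an origin. For $o\in\reals^2$, let $\varphi^o(p)=\varphi(p_1-o_1,p_2)+o_2p_2$. Its jets are those of $\varphi$ with $(u,v)$ shifted by $o$, so its solution set is $Z+o$. A procedure is \emph{translation invariant} if $\Phi_{\varphi^o}(z+o)=\Phi_\varphi(z)$ for all $\varphi$, $z$, and $o$.

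\begin{proposition}
\label{prp:translation}
No translation invariant procedure, with any finite number of calls and any stepsizes, gives a convex $\Phi_\varphi$ with $\Argmin\Phi_\varphi=Z$ for all $\varphi$ with $Z\ne\emptyset$.
\end{proposition}

\begin{proof}
Write $A_i=(a_i,b_i)$. Run such a procedure at $z=0$ on the function $p\mapsto a_ip_1+\iota_{\{b_i\}}(p_2)$, and let $t_i$ be its output. The answers come from jets $(u,v,a_i,b_i,a_iu-b_iv)$. Choose $D$ so that $|u|,|v|\leq D/12$ for all answers in the four runs, and let $\varphi_i$ interpolate $\mathcal C_i$ with $o=0$ and $\eta=1$. The translates of $\varphi_i$ by $-z_i$ and $-z_{i+1}$ reproduce runs $i$ and $i+1$. By invariance and Lemma~\ref{lem:cycle},
\[
t_i=\Phi_{\varphi_i}(z_i)<\Phi_{\varphi_i}(z_{i+1})=t_{i+1}
\]
for all $i$ modulo 4, which is impossible.
\end{proof}

\section{Conclusions}

Given a bound on one solution, every finite composition of reflected proximal operators has a smooth convex envelope that costs five proximal evaluations per operator. With a bounded range of stepsizes, no bounded number of evaluations suffices, even for convexity alone.

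The constants in the construction were chosen to keep the proofs short, and we make no claim about numerical efficiency or about the minimality of five. The envelope is not shown to have quadratic growth, so superlinear convergence of Newton-type methods does not follow. The impossibility results concern functions of the primal-dual variable $z$. It remains open whether auxiliary variables can replace the unbounded stepsizes, and whether a smooth term can be accessed through its values and gradients alone.

\appendix

\section{Proof of Theorem~\ref{thm:impossible}}
\label{app:impossible}

Suppose that the procedure gives a convex $\Phi_\varphi$ with $\Argmin\Phi_\varphi=Z\cap B$ whenever this set is nonempty. We place the configuration in Lemma~\ref{lem:cycle} at a scale that the procedure does not inspect. The argument uses a resisting oracle in the sense of \cite{NY}. Set
\[
N=16\cdot3^K,\qquad\rho=10^{-3},\qquad\kappa=\rho^N/\Gamma,\qquad\mu=\kappa(\rho/2)^N,\qquad\eta=\mu/8.
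\]

\paragraph{Step 1: Nested boxes.}
For a word $\omega\in\{1,2,3,4\}^N$ and $1\leq j\leq N$, let
\[
z_\omega=(u_\omega,v_\omega)=\sum_{l=1}^N\rho^lc_{\omega_l},\qquad o_j=\sum_{l<j}\rho^lc_{\omega_l},\qquad I_j\times I_j'=o_j+[-8\rho^j,8\rho^j]^2.
\]
These boxes are nested and contained in $B$, and $\|z_\omega-o_j\|_\infty\leq4\rho^j$. For a level $J\in\{1,\ldots,N\}$, define the convex $\kappa$-Lipschitz functions
\[
\alpha_J(u)=\kappa\max_{j\leq J}2^{-j}\dist(u,I_j),\qquad\beta_J(v)=\kappa\max_{j\leq J}2^{-j}\dist(v,I_j').
\]
They vanish on $I_J$ and $I_J'$ respectively, and they depend only on the first $J-1$ letters of $\omega$. A \emph{base jet} is a jet with
\[
a\in\partial\alpha_J(u),\qquad b\in\partial\beta_J(v),\qquad\ell=\alpha_J(u)-\beta_J(v).
\]
The base jets are compatible, because
\[
\Delta(\xi,\xi')=[\alpha_J(u')-\alpha_J(u)-a(u'-u)]+[\beta_J(v)-\beta_J(v')-b'(v-v')]\geq0.
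\]
For each call, exactly one base jet satisfies \eqref{eq:answer}. It has $u=\prox_{\gamma\alpha_J}(\hat u)$ and $v=\prox_{\beta_J/\gamma}(\hat v)$. The bound on the stepsizes gives
\begin{align}
|u-\hat u|,\ |v-\hat v|\leq\Gamma\kappa=\rho^N.
\label{eq:local}
\end{align}

Call $\hat u$ \emph{near} at level $J$ if $|\hat u-u_\omega|\leq\rho^J/24$, and \emph{far} if $|\hat u-u_\omega|\geq30\rho^J$. Since $30\rho<1/24$, there is at most one level at which it is neither. The levels at which it is near precede those at which it is far.

If $\hat u$ is near, then $(u,a,\alpha_J(u))=(\hat u,0,0)$. If it is far, then \eqref{eq:local} gives $\dist(u,I_J)>16\rho^J$, which is the length of $I_J$. Consequently
\begin{align}
\alpha_J(u)\geq\mu,\qquad|a|\geq\kappa2^{-J}.
\label{eq:far}
\end{align}
In a neighborhood of this $u$, we also have $\dist(\cdot,I_j)\leq2\dist(\cdot,I_J)$ for all $j>J$. So $\alpha_{J'}=\alpha_J$ there for all $J'\geq J$. Hence $(u,a,\alpha_J(u))$ is the same at all levels at which $\hat u$ is far. The same definitions and statements apply to $\hat v$.

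\paragraph{Step 2: A level that is not inspected.}
Define the \emph{run} $(\omega,i,J)$ by starting the procedure at $z_\omega$ and treating each call as follows.
\begin{enumerate}[(a)]
\item If $\hat u$ or $\hat v$ is neither near nor far at level $J$, the run \emph{fails}.
\item If both are near, answer with the jet determined by \eqref{eq:answer}, $(a,b)=\eta A_i$, and $\ell=a(u-u_\omega)-b(v-v_\omega)$.
\item Otherwise, answer with the base jet.
\end{enumerate}
Fix $\omega$ and $i$. Note that the answer in (b) does not depend on $J$. By Step 1, a given call fails for at most two levels, and the remaining levels produce at most three different answers. The number of levels whose run fails is therefore at most $2(1+3+\cdots+3^{K-1})<3^K$.

Summing over $\omega$ and $i$, fewer than $4^{N+1}3^K$ pairs $(\omega,J)$ have a failing run $(\omega,\omega_J,J)$. Partition all pairs $(\omega,J)$ into groups of four, where the members of a group have the same $J$ and differ only in the letter $\omega_J$. There are $N4^{N-1}=4^{N+1}3^K$ groups. So in some group none of the four runs fails.

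Fix this group and its level $J$. Its four words have the same functions $\alpha=\alpha_J$ and $\beta=\beta_J$. Its starting points are $z_i=o+Dc_i$, where $D=\rho^J$ and $\|o-o_J\|_\infty\leq4\rho^{J+1}$. Let $t_i$ be the output of the run with $\omega_J=i$. We use the families in Lemma~\ref{lem:cycle} with these $o$, $D$, and $\eta$. Since $3\Gamma\eta\leq D/24$, every answer of type (b) in run $i$ belongs to $\mathcal A_i$.

\paragraph{Step 3: Interpolation.}
We show that every answer $\xi$ of type (c) in these runs is compatible with every $\xi'\in\mathcal C_i$. The point $(u',v')$ is within $6\rho^J$ of $o_J$ in the maximum norm. So $\alpha(u'\pm2\rho^J)=0$, and the subgradient inequality gives
\[
a(u-u')-\alpha(u)\geq2\rho^J|a|.
\]
By \eqref{eq:far}, both $\alpha(u)$ and $a(u-u')-\alpha(u)$ are at least $\mu$ if $\hat u$ is far. Both are zero if it is near. The same holds for $\beta(v)$ and $b(v-v')-\beta(v)$ in terms of $\hat v$.

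Further, $|\ell'|\leq\eta$ and $|a'|,|b'|\leq3\eta$. Since $|u-u'|\leq\dist(u,I_J)+1\leq2^N\alpha(u)/\kappa+1$, and similarly for $v$, we have
\[
|a'(u'-u)|\leq\tfrac12\alpha(u)+3\eta,\qquad|b'(v'-v)|\leq\tfrac12\beta(v)+3\eta.
\]
It follows that
\begin{align*}
\Delta(\xi,\xi')&\geq[a(u-u')-\alpha(u)]+\tfrac12\beta(v)-4\eta,\\
\Delta(\xi',\xi)&\geq[b(v-v')-\beta(v)]+\tfrac12\alpha(u)-4\eta.
\end{align*}
At least one of $\hat u$ and $\hat v$ is far, so both right-hand sides are at least $\mu/2-4\eta=0$.

Thus $\mathcal C_i$, together with all answers of type (c), consists of jets of a proper closed and convex function $\varphi_i$. This function has the solution $z_i^\star\in B$, and it reproduces every answer in runs $i$ and $i+1$. Lemma~\ref{lem:cycle} gives
\[
t_i=\Phi_{\varphi_i}(z_i)<\Phi_{\varphi_i}(z_{i+1})=t_{i+1}.
\]
Hence $t_1<t_2<t_3<t_4<t_1$, a contradiction.\qed

\section{Technical Lemmas}
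\label{app:lemmas}

\begin{lemma}
\label{lem:threshold}
Let $G:\reals^n\to[0,\infty)$ be convex and $L$-smooth, and let $c>0$. Then $E=(\sqrt G-c)_+^2$ is convex and $L$-smooth.
\end{lemma}

\begin{proof}
The function $\tau\mapsto(\sqrt\tau-c)_+^2$ has derivative $(1-c/\sqrt\tau)_+$, which is nonnegative, nondecreasing, and Lipschitz continuous. So $E$ is convex with a locally Lipschitz continuous gradient. Restrict $E$ and $G$ to a line traversed at unit speed. On the set where $G\leq c^2$ we have $E'=0$, so $E''=0$ almost everywhere on it. Almost everywhere on its complement, \eqref{eq:selfbound} gives
\[
E''=\frac{c\,(G')^2}{2G^{3/2}}+\Big(1-\frac c{\sqrt G}\Big)G''\leq\frac c{\sqrt G}L+\Big(1-\frac c{\sqrt G}\Big)L=L.
\]
Hence $\tfrac L2\|\cdot\|^2-E$ is convex.
\end{proof}

\begin{lemma}
\label{lem:max}
For $j\geq0$, let $E_j:\reals^n\to[0,\infty)$ be convex and $L_j$-smooth. Suppose that $L=\sum_jL_j<\infty$ and that $E_j\to0$ uniformly on bounded sets. Let $E=\max_jE_j$ and define $\Phi$ by \eqref{eq:env}.
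\begin{enumerate}[(i)]
\item $\tfrac12E\leq\Phi\leq E$.
\item $\Phi$ is convex and $7L$-smooth.
\item If $E(z)=0$, then $\Phi(z)=0$ and $\nabla\Phi(z)=0$. Otherwise, let $I$ be any index set that contains all $j$ with $E_j(z)>\tfrac12E(z)$, and let $t$ be the positive root of $\sum_{j\in I}(E_j(z)^2-t^2)_+=t^2$. Then
\[
\Phi(z)=t+\frac1t\sum_{j\in I}(E_j(z)-t)_+^2,\qquad\nabla\Phi(z)=\frac2t\sum_{j\in I}(E_j(z)-t)_+\nabla E_j(z).
\]
\end{enumerate}
\end{lemma}

The equation in (iii) is piecewise linear in $t^2$. In Theorem~\ref{thm:main} it has at most three terms, so it is solved in closed form.

\begin{proof}
Letting $t\downarrow E(z)$ in \eqref{eq:env} gives $\Phi\leq E$. For every $t>0$, either $t\geq E/2$ or $(E-t)_+^2/t\geq E/2$. This proves (i).

The function $(\sigma,t)\mapsto\sigma_+^2/t$ is convex for $t>0$ and nondecreasing in $\sigma$. So the expression in \eqref{eq:env} is jointly convex in $(z,t)$, and $\Phi$ is convex.

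Fix $z$ with $E(z)>0$. The derivative in $t$ of that expression is $1-t^{-2}\sum_j(E_j(z)^2-t^2)_+$. It has a unique zero $t$, and $t\geq E(z)/\sqrt2>E(z)/2$. The terms outside $I$ vanish at this $t$, which gives the formula for $\Phi(z)$.

Keep this $t$ fixed and let $U=t+t^{-1}\sum_j(E_j-t)_+^2$. Then $U\geq\Phi$, with equality at $z$. On a small ball around $z$, only finitely many terms are nonzero, and all $E_j\leq\tfrac32t$. By \eqref{eq:selfbound}, $\|\nabla E_j\|^2\leq3L_jt$ there. So $\tfrac2t(E_j-t)_+\nabla E_j$ is Lipschitz continuous on the ball with constant $\tfrac2t(3L_jt+\tfrac t2L_j)=7L_j$. With $g=\nabla U(z)$, we obtain
\begin{align}
\Phi(z+h)\leq\Phi(z)+\langle g,h\rangle+\tfrac{7L}2\|h\|^2\qquad\text{for all small }h.
\label{eq:localupper}
\end{align}
If $E(z)=0$, then all $\nabla E_j(z)=0$, and (i) gives \eqref{eq:localupper} with $g=0$. Since $\Phi$ is convex, \eqref{eq:localupper} implies that it is differentiable at $z$ with gradient $g$. This proves (iii).

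Finally, \eqref{eq:localupper} says that the differentiable function $\tfrac{7L}2\|\cdot\|^2-\Phi$ lies locally above its tangent at every point. Such a function is convex. Otherwise, on some segment, its difference from the chord would have a positive maximum. At the first maximizer the tangent of this difference is horizontal, so all nearby points would also be maximizers, a contradiction. This proves (ii).
\end{proof}

\end{document}
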